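# Minimax Risk-Averse Learning with Delayed Feedback and a Sampling Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner that minimizes the Conditional Value at Risk (CVaR) of changing costs faces a moving optimum, late feedback, and a limited supply of samples. We determine the minimax dynamic regret of this problem up to factors polynomial in the dimension and polylogarithmic in the horizon $T$. Let the risk level be $\alpha\le 1/2$, let the delays be at most $\bar d$, and let $P\ge1$ bound the path length of the minimizers. With $N$ samples in total and at most $M$ per batch, the two-point rate is
$$\min\Big\{T,\ (1+\bar d)P+T\Big(\frac{P}{\alpha N}\Big)^{1/3}+\frac{T}{\sqrt{\alpha M}}\Big\}.$$
The one-point rate is obtained by replacing $\alpha N$ with $\min\{\alpha N,T\}$. We also find the two-point rate of every deterministic sampling schedule, and show that such schedules are polynomially suboptimal. All algorithms run in polynomial time. They rest on a tracking method whose regret is linear in both the path length and the accumulated error of its function evaluations.

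## I. Introduction

An online learner has to act before it knows the current cost. When costs change, a natural benchmark is the sequence of per-round minimizers. The resulting dynamic regret is usually bounded through the distance $P_T$ that these minimizers travel [2], [3].

In risk-averse learning, the objective is a tail measure of the cost, most often CVaR [4]. The learner typically sees only cost samples at the actions it plays. Existing zeroth-order methods therefore draw a batch at one or two perturbed actions and turn the empirical CVaR values into a gradient estimate [1], [5], [6].

Late feedback adds a further difficulty, which is well studied for risk-neutral losses [7]–[9]. Wang, Wang, Hirche, and Johansson [1] study it for CVaR. For batch sizes with $\sum_t m_t^{-1/2}=\mathcal O(T^{1-a/2})$, cumulative delay $D_T$, and $P_T\ge1$, their two-point method has regret
$$\tilde{\mathcal O}\Big(\big(T^{1-a/4}+\sqrt{T+D_T}\big)\sqrt{1+\bar dP_T}+\bar d\Big).\tag{1}$$
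They give no lower bound. They leave open whether the product $\bar dP_T$ is necessary, and how to proceed when $P_T$ and $\bar d$ are unknown.

Related risk-neutral results do not settle these questions. With two exact evaluations of a nonsmooth loss, [3], [10], [11] obtain regret of order $\sqrt{T(1+P_T)}$. The improvements in [3], [12] require smoothness. With one evaluation, [13] obtains order $T^{2/3}P_T^{1/3}$ by a method that does not run in polynomial time. Guarantees without a power of $T$ are known with full or first-order information [14]–[16]. Tolerance of adversarial evaluation errors is known for a single fixed function [17].

This paper gives matching upper and lower bounds in the model of [1]. The table shows the regret orders for a budget $N\asymp T^{1+a}$ with $0<a<2$, no cap on the batch size, and all other parameters fixed.

| Setting | Regret |
|---|---|
| Two-point bound (1) | $T^{1-a/4}$ |
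| Two-point, best deterministic schedule | $T^{1-a/2}$ |
| Two-point, minimax | $T^{(2-a)/3}$ |
| One-point, minimax | $T^{2/3}$ |

The main step is Theorem 1. Given two evaluations per round with arbitrary errors of size $\epsilon$, it achieves regret $\mathrm{poly}(d,\log T)\,(1+P_T+\epsilon T)$. Its new ingredient is a family of sampling ellipsoids, one for each time scale, whose estimation noise can be charged to the regret itself.

We use several known tools: the functional Steiner point [14], [15], second-order Gaussian estimators [18], the gauge extension of a convex function [19], multilevel estimation [20], [21], pools of learners for delays [7], and moment matching with Chebyshev polynomials [22].

Section II states the problem. Section III treats inexact evaluations, and Section IV applies the result to CVaR. Section V proves the lower bounds, and Section VI concludes. The lemmas are proved in the Appendix.

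**Notations:** $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\mathbb B$ is the unit ball of $\mathbb R^d$. We write $\ln_+x=\ln\max\{x,1\}$ and $\mathrm{len}(u)=\sum_t\|u_{t+1}-u_t\|$. The symbol $\tilde{\mathcal O}$ hides powers of $\log(2dT)$ and constants depending on the parameters $r,L_0,U$ below.

## II. Preliminaries and problem statements

Let $\mathcal X$ be compact and convex, scaled so that $r\mathbb B\subseteq\mathcal X\subseteq\mathbb B$. The random cost of action $x$ at slot $t\le T$ is $J_t(x,\xi)$.

### A. CVaR

For $Y\in[-U,U]$ and $\alpha\in(0,1]$,
$$\mathrm{CVaR}_\alpha[Y]=\inf_z\Big\{z+\frac{\mathbb E(Y-z)_+}{\alpha}\Big\}=-U+\int_{-U}^U\min\Big\{1,\frac{\mathbb P(Y>y)}\alpha\Big\}dy.\tag{2}$$
Put $C_t(x)=\mathrm{CVaR}_\alpha[J_t(x,\xi)]$. The following is a version of the bounds in [23].

**Lemma 1.** The empirical CVaR $\hat C$ of $m$ independent copies of $Y$ satisfies
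$$\mathbb P\big(|\hat C-\mathrm{CVaR}_\alpha[Y]|>x\big)\le3e^{-\alpha mx^2/(24U^2)}.$$

### B. Delay model

At slot $t$, the learner selects a batch size $m_t\ge1$ and either one action $\hat x_t$ or two actions $\hat x_t^1,\hat x_t^2$. For each action, $m_t$ independent cost samples are drawn, and the two batches are independent. The samples arrive at the end of slot $t+d_t$, together with the identity of the query that produced them.

### C. Problem statement

**Assumption 1.** The costs, their distributions, and the delays are fixed in advance, and $0\le d_t\le\bar d$.

**Assumption 2.** For every $\xi$, the function $J_t(\cdot,\xi)$ is convex, $L_0$-Lipschitz, and bounded in absolute value by $U$.

Each $C_t$ inherits these three properties. Let $x_t^*$ minimize $C_t$, let $P_T=\mathrm{len}(x^*)$, and define
$$\mathrm{DR}_1(T)=\sum_t\big(C_t(\hat x_t)-C_t(x_t^*)\big),\qquad \mathrm{DR}_2(T)=\sum_t\Big(\frac{C_t(\hat x_t^1)+C_t(\hat x_t^2)}2-C_t(x_t^*)\Big).$$

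The *sampling budget* is the constraint
$$\sum_tm_t\le N,\qquad m_t\le M,\qquad\text{where }2T\le N\le MT.\tag{3}$$
Taking $M=N$ removes the cap. For $P\ge1$, set $N_2=\alpha N$, $N_1=\min\{\alpha N,T\}$, and
$$\mathcal R_i=\min\Big\{T,\ (1+\bar d)P+T\Big(\frac P{N_i}\Big)^{1/3}+\frac T{\sqrt{\alpha M}}\Big\}.\tag{4}$$
We show that $\mathcal R_i$ is the minimax order of $\mathbb E\,\mathrm{DR}_i(T)$ over instances with $P_T\le P$.

## III. Two-point learning with inexact evaluations

This section involves neither CVaR nor delays. Let $F_1,\dots,F_{T_0}$, with $T_0\le T$, be fixed convex 1-Lipschitz functions on $\mathbb R^d$. Assume that each attains its minimum $F_t^*$ in $\mathbb B$.

At slot $t$, the learner picks $X_t,X_t'\in\mathbb R^d$. If both lie in $2\mathbb B$, it receives $\hat\Delta_t$ with
$$|\hat\Delta_t-\Delta_t|\le\epsilon,\qquad\Delta_t=F_t(X_t')-F_t(X_t).\tag{5}$$
The error may depend on the past and on the learner's current random draws. The learner knows $T$ and $\epsilon$, but not $T_0$.

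### A. Algorithm

We may assume $\epsilon\ge1/T$. For a large absolute constant $c_0$, set
$$\begin{gathered}\delta=(2dT)^{-c_0},\quad \ell=\lceil\log_2(1/\delta)\rceil,\quad R=\sqrt d+\sqrt{2\ell},\quad \chi=60R^2,\quad L=6d\ell,\\ B=\lceil100\ell^2\chi RL\rceil,\quad n=B^2,\quad \tau=B\epsilon,\quad\lambda=10\ell R,\quad \rho=2(d+\ell),\quad\eta=\frac1{8\ell LB^3}.\end{gathered}$$
Thus $B=\tilde{\mathcal O}(d^{2.5})$. If $\ell\tau>1$, the learner always plays $0$, which already gives the bound of Theorem 1. Otherwise, let $K\ge0$ be the largest integer with $2^K\ell\tau\le1$.

**The center.** Given earlier centers $\mu_s$ and gradient estimates $\gamma_s$, define
$$\varphi_s(y)=\langle\gamma_s,y-\mu_s\rangle+B^{-1}|\langle\gamma_s,y-\mu_s\rangle|,$$
$$V_t(\theta)=\max_{y_1,\dots,y_t\in\mathbb B}\Big\{\langle\theta,y_t\rangle-\sum_{s<t}\big(\eta\varphi_s(y_s)+\rho\|y_{s+1}-y_s\|\big)\Big\}.\tag{6}$$
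Let $\theta$ have density proportional to $e^{-\|\theta\|}$. Integration by parts gives
$$\bar\mu_t:=\mathbb E_\theta\nabla V_t(\theta)=\mathbb E_\theta\big[(V_t(\theta)-V_t(0))\,\theta/\|\theta\|\big].\tag{7}$$
This is a smoothed functional Steiner point [14].

The center $\mu_t\in\mathbb B$ is an approximation with $\mathbb E\|\mu_t-\bar\mu_t\|\le1/T$. It suffices to average $\mathcal O(d^2T^2)$ samples of the last expression in (7) and project onto $\mathbb B$. Each sample requires solving the convex program (6) to accuracy $\mathcal O(1/T)$, so the computation takes polynomial time.

**The sampling ellipsoids.** For each *level* $k\in\{0,\dots,K\}$, divide time into consecutive *periods* of length $2^k$. Level $k$ keeps a matrix $\Gamma_k\succeq0$, which is reset at the start of each of its periods. Define
$$\Lambda_k=4^{k-K}I+\sum_{i\ge k}4^{k-i}\Gamma_i,\qquad S_k=\frac\tau\chi\Lambda_k^{-1/2},\qquad A=\lambda\Big(\sum_kS_k^2\Big)^{1/2}.\tag{8}$$
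Levels $k\ge1$ collect their observations in *blocks*. When a block is opened, the current value of $\Lambda_k$ is stored with it as $\bar\Lambda$. Put $o_0=5\tau$, and $o_k=0$ for $k\ge1$.

**Algorithm 1: Tracking with inexact evaluations.** At each slot $t$:

1. Set $\Gamma_k=0$ for every level whose period starts at $t$. For each such $k\ge1$, discard any unfinished block and open a new one.
2. Compute $\mu_t$. Draw a uniform level $k$ and independent standard Gaussian vectors $Z_0,Z$. Query $X_t=\mu_t+AZ_0$ and $X_t'=X_t+S_kZ$.
3. If $\|Z_0\|,\|Z\|\le R$ and level $k$ is not exhausted, set $h=\ln_+((\hat\Delta_t+o_k)/\tau)$. Otherwise set $h=0$. Put $\gamma_t=\chi h\Lambda_k^{1/2}Z$.
4. If $k\ge1$ and $h>0$, add the following matrix to the open block of level $k$:
$$\hat H_t=\chi h\,\bar\Lambda^{1/2}\Lambda_k^{-1/2}(ZZ^\top-I)\Lambda_k^{1/2}.$$
5. If this block now has $n$ terms, close it, and let $H$ be their sum divided by $6Rn$.
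   - If $\|H\|\le1$ and $\|H\bar\Lambda^{-1/2}\|_F\ge1$, *accept* the block and add $H^\top H$ to $\Gamma_k$. Otherwise *reject* it.
   - If this was the $L$-th block of the period, level $k$ is *exhausted* until the period ends. Otherwise open a new block.

Step 5 flattens an ellipsoid in directions where the losses are steep. Up to noise, the rows of $H$ are weighted averages of gradients. They are therefore almost orthogonal to the direction of the minimizer unless the linearized regret is large. This keeps the noise of $\gamma_t$ small in the one direction that matters.

### B. Regret analysis

Call a slot *active* if $k=0$ or $h>0$. A period of level $k$ contains at most $Ln$ active slots in which that level is drawn. Within such a period, $\Lambda_k$ is nondecreasing, and
$$4^{k-K}I\preceq\Lambda_k\preceq2L\,I.$$

Let $\mathcal T=\{\|Z_0\|,\|Z\|\le R\}$, so that $\mathbb P(\mathcal T^c)\le2\delta$. On $\mathcal T$, both queries lie within $3\lambda R2^K\tau/\chi\le1$ of $\mu_t$, so (5) applies. Since $2^K\le T$, we also have $h\le K+2\le\ell$ and $\|\gamma_t\|\le B$.

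We write $\mathrm{ng}$ for a *negligible* term, meaning one bounded by $C\sqrt\delta\,(dT\ell)^C$ with $C$ absolute and independent of $c_0$. We choose $c_0$ so that every such term below is at most 1. By Cauchy–Schwarz, $\mathcal T^c$ contributes negligibly to all expectations below.

Fix deterministic comparators $u_t\in\mathbb B$, and define
$$e_t=\mu_t-u_t,\quad g_t=\nabla F_t(X_t),\quad g_t'=\nabla F_t(X_t'),\quad\omega_t=\frac\tau{\Delta_t+o_k}\mathbf 1\{\Delta_t+o_k>\tau\}\in[0,1].$$
The gradients exist almost surely. Let $\mathbb E_k$ and $\mathbb P_k$ condition on the past, including $\mu_t$, and on level $k$ being drawn. Let $q_k=\mathbb P_k(\text{active})$.

**Lemma 2.** The centers satisfy
$$\mathbb E\sum_t\langle\gamma_t,e_t\rangle+2\ell Ln\,\mathbb E\,\mathrm{len}(\mu)\le\frac1B\mathbb E\sum_t|\langle\gamma_t,e_t\rangle|+\frac\rho\eta\big(1+\mathrm{len}(u)\big).$$

**Lemma 3.** Suppose level $k$ is not exhausted. Let $e$ be determined by the past, with $\|e\|\le2$, and let $\nu=\|\Lambda_k^{1/2}e\|$. Then:

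(a) $\mathbb E_k\omega_t\le2q_k+\mathrm{ng}$.

(b) $|\mathbb E_k\langle\gamma_t,e\rangle-\mathbb E_k\omega_t\langle g_t',e\rangle|\le2\chi Rq_k\nu/B+\mathrm{ng}$.

(c) For $k\ge1$, $\ \|\mathbb E_k\hat H_te\|\le R\,\mathbb E_k\omega_t|\langle g_t',e\rangle|+2\chi R^2q_k\nu/B+\mathrm{ng}$.

(d) For $k\ge1$, $\ \mathbb E_k\operatorname{tr}(\hat H_t\bar\Lambda^{-1/2})\ge\chi q_k/4-\mathrm{ng}$.

**Lemma 4.** The probability that some level is ever exhausted is negligible.

The next lemma shows that every slot is informative and that exploration is cheap.

**Lemma 5.** At every slot, $\mathbb E[\omega_t\mid\text{past}]\ge1/(40\ell)$. Moreover,
$$\mathcal E:=\mathbb E\sum_t\big(|\langle g_t,X_t-\mu_t\rangle|+|\langle g_t',X_t'-\mu_t\rangle|\big)=\tilde{\mathcal O}(d^7)(1+\tau T_0).$$

To measure the noise along $e_t$, let $\Lambda_{k,t}$ be the matrix used at slot $t$. For a period $\mathcal I$ of level $k$, truncated at $T_0$, put $\nu(\mathcal I)=\max_{s,t\in\mathcal I}\|\Lambda_{k,t}^{1/2}e_s\|$. Define
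$$\mathcal V=\mathbb E\sum_{\mathcal I}\nu(\mathcal I),\qquad Q=\mathbb E\sum_t\omega_t|\langle g_t',e_t\rangle|,$$
where the first sum runs over the periods of all levels.

**Lemma 6.** $\mathcal V\le3\ell\lceil T_0/2^K\rceil+\ell Q/n+2\ell^2L\,\mathbb E\,\mathrm{len}(e)+\mathrm{ng}$.

**Theorem 1.** For every $u_1,\dots,u_{T_0}\in\mathbb B$, Algorithm 1 satisfies
$$\mathbb E\sum_{t\le T_0}\big(F_t(X_t)+F_t(X_t')-2F_t^*\big)\le\tilde{\mathcal O}(d^{9.5})\big(1+\mathrm{len}(u)+\epsilon T_0\big)+\tilde{\mathcal O}(1)\sum_{t\le T_0}\big(F_t(u_t)-F_t^*\big).$$

*Proof.* Put $z_t=\langle g_t',e_t\rangle$ and $Y=\mathbb E\sum_t\omega_tz_t$. We bound $Y$ from both sides.

Counting the active slots in each period gives
$$\mathbb E\sum_t|\langle\gamma_t,e_t\rangle|\le\chi\ell RLn\,\mathcal V.$$
The same count, together with Lemmas 3(b) and 4, gives
$$Y\le\mathbb E\sum_t\langle\gamma_t,e_t\rangle+2\chi RLn\,\mathcal V/B+\mathrm{ng}.$$
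Lemma 2 and the choice of $B$ then yield
$$Y+2\ell Ln\,\mathbb E\,\mathrm{len}(\mu)\le\frac{3n}{100\ell}\mathcal V+\frac\rho\eta\big(1+\mathrm{len}(u)\big)+\mathrm{ng}.$$
Insert Lemma 6 and use $\mathrm{len}(e)\le\mathrm{len}(\mu)+\mathrm{len}(u)$. The left side absorbs the resulting multiple of $\mathbb E\,\mathrm{len}(\mu)$, so
$$Y\le\frac Q4+n\lceil T_0/2^K\rceil+\frac{2\rho}\eta\big(1+\mathrm{len}(u)\big)+\mathrm{ng}.\tag{9}$$

For the other direction, let
$$a_t=\big(F_t(u_t)-F_t^*\big)+\big(F_t(\mu_t)-F_t(X_t')+\langle g_t',X_t'-\mu_t\rangle\big)\ge0.$$
Convexity gives $z_t+a_t\ge F_t(\mu_t)-F_t^*\ge0$. Hence
$$|z_t|+F_t(\mu_t)-F_t^*\le2z_t+3a_t.$$
Multiply by $\omega_t$ and take expectations. Jensen's inequality gives $\mathbb EF_t(X_t')\ge\mathbb EF_t(\mu_t)$, so Lemma 5 implies
$$Q+\frac1{40\ell}\mathbb E\sum_t\big(F_t(\mu_t)-F_t^*\big)\le2Y+3\sum_t\big(F_t(u_t)-F_t^*\big)+3\mathcal E.\tag{10}$$

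Substitute (9) into (10), and absorb $Q/2$ on the left. We have $\rho/\eta=\tilde{\mathcal O}(d^{9.5})$, $2^{-K}\le2\ell\tau$, and $\tau=\tilde{\mathcal O}(d^{2.5})\epsilon$. This gives the claimed bound for the centers. By convexity, passing to the two queries adds at most $\mathcal E$. ∎

**Remark 1.** Theorem 1 is consistent with the known $\sqrt T$ lower bounds. Those bounds concern either comparators that are not minimizers or gradient noise of constant variance [3]. What matters for CVaR is that $\epsilon$ enters linearly and that the errors may be biased.

## IV. Risk-averse learning under a sampling budget

### A. Algorithm

We first remove the constraint set, following [19]. Let $\pi(y)=\min\{s\ge1:y/s\in\mathcal X\}$, which we assume can be evaluated efficiently. For $f:\mathcal X\to\mathbb R$, define
$$f^{\rm e}(y)=\pi(y)f\big(y/\pi(y)\big)+(U+L_0)(\pi(y)-1).\tag{11}$$

**Lemma 7.** Let $f$ be convex and $L_0$-Lipschitz, with $|f|\le U$. Then $f^{\rm e}$ is convex and $G$-Lipschitz, where $G=L_0+2(U+L_0)/r$. It agrees with $f$ on $\mathcal X$, and $f^{\rm e}(y)\ge f(y/\pi(y))$ for all $y$.

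Next we estimate the average of $C_t(x)$ over $b$ slots in which the same action $x$ is played, where $b\le T$ is a power of two. Samples from different slots cannot be pooled, because their distributions differ. Instead, a few randomly chosen slots receive large batches that correct the bias of the others.

Let $m=\lfloor N/(2T)\rfloor$, and let $\ell_0$ be the least power of two that is at least $\log_2(2T)$. Let $j^*$ be the largest $j\ge1$ with $2^j\le\min\{M/m,b/\ell_0\}$, or $0$ if there is none.

For each $j=1,\dots,j^*$, split the $b$ slots into groups of size $\ell_02^j$. Independently in each group, give one uniformly chosen slot the mark $j$. A slot whose highest mark is $j$ uses $m_t=m2^j$, and an unmarked slot uses $m_t=m$. The total is at most $bm(1+j^*/\ell_0)\le2bm$, so (3) holds.

Let $\hat C_t^j$ be the empirical CVaR of the first $m2^j$ samples at slot $t$. The estimate is
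$$\tilde C(x)=\frac1b\sum_t\hat C_t^0+\sum_{j=1}^{j^*}\frac{\ell_02^j}b\sum_{t\text{ marked }j}\big(\hat C_t^j-\hat C_t^{j-1}\big).\tag{12}$$

For $i$-point feedback, let $b$ be the least power of two that is at least $\max\{1,TP^{-2/3}N_i^{-1/3}\}$. For a large absolute constant $c_1$, set
$$\epsilon=c_1\log_2^3(2T)\Big(\sqrt{T/(N_ib)}+1/\sqrt{\alpha M}\Big).\tag{13}$$

**Algorithm 2: Risk-averse learning with delayed feedback.** Divide time into epochs of length $b'=b$ if $i=2$, and $b'=2b$ if $i=1$. Maintain a pool of copies of Algorithm 1 with parameter (13). In each complete epoch:

1. Take the first copy that is not waiting for feedback, creating one if necessary. Obtain its queries $X,X'$, and set $x=X/\pi(X)$ and $x'=X'/\pi(X')$.
2. If $i=2$, play $x$ and $x'$ throughout the epoch. If $i=1$, pair up the slots and play $x$ and $x'$ in uniformly random order within each pair.
3. Choose batch sizes by the marking rule. If $i=2$, use the same marks for both actions. If $i=1$, mark each action's $b$ slots separately.
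4. When all samples of the epoch have arrived, substitute $\tilde C(x)$ and $\tilde C(x')$ for the values of $f$ in (11). Return to the copy the resulting estimate of $(f^{\rm e}(X')-f^{\rm e}(X))/G$.

In any slots left after the last complete epoch, play $0$ with $m_t=1$.

### B. Regret analysis

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $P\ge\max\{1,P_T\}$. For $i\in\{1,2\}$, Algorithm 2 respects (3) and, without knowing the delays, achieves
$$\mathbb E\,\mathrm{DR}_i(T)\le\tilde{\mathcal O}(d^{9.5})\,\mathcal R_i.$$

*Proof.* For an epoch, let $\bar C$ be the average of its functions $C_t$. We apply Theorem 1 to the functions $\bar C^{\rm e}/G$.

We first verify (5). Imagine that $m2^{j^*}$ samples are drawn at every slot, independently of the marks. By Lemma 1, with probability at least $1-(2T)^{-4}$, all slots and all $j\le j^*$ satisfy
$$|\hat C_t^j-C_t(x)|\le\beta_02^{-j/2},\qquad\beta_0=\mathcal O\Big(U\sqrt{\log(2T)/(\alpha m)}\Big).$$

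Condition on such samples. The mean of (12) over the marks is $b^{-1}\sum_t\hat C_t^{j^*}$. It differs from $b^{-1}\sum_tC_t(x)$ by at most $\beta_02^{-j^*/2}$, and $2^{j^*+1}>\min\{M/m,b/\ell_0\}$.

The $j$-th correction in (12) is an average of $b/(\ell_02^j)$ independent terms, each bounded by $3\beta_02^{-j/2}$. By Hoeffding's inequality, all corrections are within $\mathcal O(\beta_0\sqrt{\ell_0\log(2T)/b})$ of their means, except with probability $(2T)^{-4}$. For $i=1$, the random assignment of slots adds an error $\mathcal O(U\sqrt{\log(2T)/b})$ with the same failure probability.

Since $m\ge N/(4T)$ and $\pi\le2/r$ on $2\mathbb B$, condition (5) holds with (13) in all epochs, with probability at least $1-1/T$. For the analysis, replace any violating value by the true difference. This changes the expected regret by at most $2U$.

We now sum the regret. The assignment of epochs to copies depends only on the delays, so each copy faces a fixed sequence of functions. At most $\lceil\bar d/b'\rceil$ earlier epochs are pending when an epoch starts. Hence there are at most $2+\bar d/b'$ copies.

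In each epoch, let the comparator $u$ be the minimizer at its first slot, and let $p$ be the distance traveled by the minimizers inside the epoch. Then
$$\frac1{b'}\sum_tC_t(x_t^*)\le\min_{\mathcal X}\bar C\le\bar C(u)\le\frac1{b'}\sum_tC_t(x_t^*)+L_0p.$$
The values $p$ sum to at most $P$, and each copy's comparator sequence has length at most $P$.

In both feedback models, the expected cost of an epoch given $x,x'$ is $b'(\bar C(x)+\bar C(x'))/2$. The leftover slots add at most $2Ub'$ to the regret. Theorem 1 and Lemma 7 therefore give
$$\mathbb E\,\mathrm{DR}_i(T)\le\tilde{\mathcal O}(d^{9.5})\big((b+\bar d)P+\epsilon T\big).$$
Substituting $b$ and (13), and using $\mathrm{DR}_i(T)\le2UT$, proves the claim. ∎

The methods in [1] use a deterministic schedule $m_1,\dots,m_T$. For such schedules, no knowledge of $P_T$ is needed either.

**Theorem 3.** Let Assumptions 1 and 2 hold. For every deterministic schedule, a polynomial-time algorithm that knows neither $P_T$ nor $\bar d$ achieves
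$$\mathbb E\,\mathrm{DR}_2(T)\le\tilde{\mathcal O}(d^{9.5})\Big((1+\bar d)(1+P_T)+\sum_t\min\{1,(\alpha m_t)^{-1/2}\}\Big).$$

*Proof.* Round $\max\{1/T,\min\{1,(\alpha m_t)^{-1/2}\}\}$ up to a power of two, and group the slots by the resulting value $v$. There are $\mathcal O(\log 2T)$ groups.

Each group has its own pool of copies of Algorithm 1, with $\epsilon=c_1v\log_2(2T)$. Use epochs of length one, and substitute the empirical CVaR in (11). By Lemma 1, condition (5) holds throughout with probability at least $1-1/T$. Violations are handled as in the previous proof.

Each pool has at most $1+\bar d$ copies. Apply Theorem 1 to every copy with $u_t=x_t^*$, and sum. ∎

**Remark 2.** In fixed dimension, Theorem 3 replaces the order (1) by $T^{1-a/2}+(1+\bar d)(1+P_T)$, using the same samples. The sampling error is no longer multiplied by the delay or the path length.

## V. Lower bounds

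We state the lower bounds in dimension one. They extend to $\mathcal X=\mathbb B$ in any dimension by using only the first coordinate.

**Theorem 4.** Let $\mathcal X=[-1,1]$, $L_0=1$, $U=5$, $\alpha\le1/2$, $P\ge1$, and $i\in\{1,2\}$. There is an absolute constant $c>0$ such that, for every learner, each bound below holds on some instance that satisfies Assumptions 1 and 2 and has $P_T\le P$.

1. $\mathbb E\,\mathrm{DR}_i(T)\ge\frac12\min\{T,(1+\bar d)P\}$.
2. If $\sum_tm_t\le N$, then $\mathbb E\,\mathrm{DR}_i(T)\ge cT\min\{1,(P/N_i)^{1/3}\}$.
3. If $m_t\le\bar m_t$ for deterministic integers $\bar m_t$, then, even with $P_T=0$ and no delay,
$$\mathbb E\,\mathrm{DR}_i(T)\ge\frac c{\log^2(2T)}\sum_t\min\{1,(\alpha\bar m_t)^{-1/2}\}.$$

In particular, the minimax regret under (3) is $\Omega(\mathcal R_i/\log^2(2T))$. Parts 1 and 3 match Theorem 3, capped at $T$, for every schedule.

*Proof.* In each part we draw the instance at random and bound the average regret.

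*Part 1.* Set $d_t=\bar d$, and form $1+\lfloor P/2\rfloor$ segments of $\bar d+1$ slots, truncated at $T$. In segment $j$, let $J_t(x,\xi)=s_jx$, with independent fair signs $s_j$. Keep the last cost in any remaining slots. No decision in segment $j$ depends on $s_j$, so each of its slots has expected regret 1.

*Part 2.* Let $\beta=\frac1{20}\min\{1,(P/N_i)^{1/3}\}$ and $S=1+\lfloor P/(2\beta)\rfloor$. If $S>T$, then $\beta T\le P/2$, and Part 1 suffices. Otherwise, form $S$ segments of length $\lfloor T/S\rfloor$ with independent fair signs $s_j$, keeping the last sign afterward.

In segment $j$, let
$$\theta(x)=\frac{|x-s_j\beta|}8,\qquad Y(x)=W+\theta(x)(1-W^2),$$
where $W$ is uniform on $[-1,1]$. For every $W$, the function $Y$ is convex and 1-Lipschitz. The minimizers $s_j\beta$ travel a distance of at most $P$.

For $0\le\theta\le1/4$, the density of $Y$ on $[-1,1]$ is $\frac12(1-4\theta y+4\theta^2)^{-1/2}$. It is at least $1/3$ and is 12-Lipschitz in $\theta$. Flipping $s_j$ changes $\theta(x)$ by at most $\beta/4$. The $\chi^2$ divergence between the two laws of $Y(x)$, and hence their KL divergence, is therefore at most $54\beta^2$.

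Suppose first that $N_i=\alpha N$. Let the cost be $2+Y(x)$ with probability $\alpha$, and $0$ otherwise. Then $C_t(x)=2+|x-s_j\beta|/12$, and each sample contributes at most $54\alpha\beta^2$ to the KL divergence.

Let $n_j$ be the sum of the batch sizes in segment $j$. Let $v_j$ be the total variation distance between the laws of the transcript through that segment under $s_j=1$ and $s_j=-1$. The chain rule and Pinsker's inequality give
$$v_j^2\le54\alpha\beta^2\,\mathbb E[n_j\mid s_j=1]\le108\alpha\beta^2\,\mathbb En_j.$$
Hence $S^{-1}\sum_jv_j\le\sqrt{108\beta^2N_i/S}\le1/2$. Since $|x-\beta|+|x+\beta|\ge2\beta$, each slot of segment $j$ has expected regret at least $\beta(1-v_j)/12$. The total is at least $\beta T/48$.

In the remaining case, $i=1$ and $N_1=T$. Draw one independent $W_t$ per slot in advance, and use the deterministic cost $2+Y(x)$ with $W=W_t$. A batch then reveals a single draw of $Y(x)$, whatever its size. Thus $v_j^2\le27\beta^2T/S\le1/4$, and the same conclusion follows.

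*Part 3.* Let $k=\lceil\log_2(2T)\rceil$. Fix a slot, and put $\varepsilon_t=\min\{1,(\alpha\bar m_t)^{-1/2}\}$ and $w=\alpha\varepsilon_t/4$. Define
$$p_j=\alpha+\frac w2\Big(1-\cos\frac{j\pi}k\Big)\quad(0\le j\le k),\qquad p^*=\alpha-\frac w{4k^2}.$$

Lagrange interpolation gives coefficients $a_j$ with $f(p^*)=\sum_ja_jf(p_j)$ for every polynomial $f$ of degree at most $k$. They sum to 1 and alternate in sign. Taking $f$ to be the rescaled Chebyshev polynomial gives
$$\sum_j|a_j|=\cosh\Big(k\operatorname{arcosh}\big(1+\tfrac1{2k^2}\big)\Big)\le\cosh1<2.$$
Normalize the measures $\sum_j(a_j)_+\delta_{p_j}$ and $\delta_{p^*}+\sum_j(a_j)_-\delta_{p_j}$ to probability measures $\nu_0$ and $\nu_1$, where $\delta_p$ denotes a point mass. Their first $k$ moments agree. Moreover, $\nu_0$ is supported on $[\alpha,1]$, and $\nu_1(\{p^*\})\ge2/3$.

Consider $2\bar m_t$ independent Bernoulli$(p)$ variables. Their likelihood ratio with respect to $p=\alpha$ is $\prod_l(1+\vartheta\zeta_l)$. Here the $\zeta_l$ are the variables standardized under $p=\alpha$, and $\vartheta=(p-\alpha)/\sqrt{\alpha(1-\alpha)}$. On both supports, $2\bar m_t\vartheta^2\le1/4$.

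Products of distinct $\zeta_l$ are orthonormal. The squared $L^2$ distance between the likelihood ratios of the two mixtures is therefore
$$\sum_{j>k}\binom{2\bar m_t}j\big(\mathbb E_{\nu_0}\vartheta^j-\mathbb E_{\nu_1}\vartheta^j\big)^2\le4\sum_{j>k}4^{-j}.$$
So the mixtures are within $2^{-k}\le1/(2T)$ in total variation.

Now draw a hidden fair sign $s$. Independently for each slot, draw a fair sign $s_t$. Then draw $p$ from $\nu_1$ if $s_t=s$, and from $\nu_0$ otherwise. Let the cost be $2$ with probability $p$, and $s_tx$ otherwise.

If $p\ge\alpha$, then $C_t$ is constant. Otherwise $p=p^*$, and $C_t$ has slope $s\varepsilon_t/(16k^2)$. The second case has probability at least $1/3$. Thus $-s$ minimizes every $C_t$.

Even if all signs $s_t$ and all Bernoulli variables are revealed, the data under $s=1$ and $s=-1$ are within $1/2$ in total variation. Every action therefore satisfies $\mathbb E(1+s\hat x)\ge1/2$. Given $s$, the action at slot $t$ is independent of that slot's draw. Its expected regret is thus at least $\varepsilon_t/(96k^2)$. ∎

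**Remark 3.** Part 3 does not depend on ties between minimizers. Mixing in the cost $4+sx$ with vanishing probability makes $-s$ the unique minimizer and changes the bound by a vanishing amount.

**Remark 4.** The rates answer three design questions, up to dimension and logarithmic factors.

- The product $\bar dP_T$ is necessary, but only as an additive term.
- A second query point can improve the regret only if $\alpha N\gg T$, that is, if an average slot contains many tail samples.
- Randomizing the batch sizes is essential. With $N=2T$ and fixed $\alpha,P,\bar d$, every deterministic schedule has regret $\Omega(T/\log^2T)$. Algorithm 2 with $M=N$ achieves $\tilde{\mathcal O}(T^{2/3})$.

## VI. Conclusion

We determined how the dynamic regret of one- and two-point CVaR learning depends on the horizon, maximum delay, path length, risk level, and sampling budget. The upper bounds follow from one method for tracking convex functions with inexact evaluations.

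The guarantees hold in expectation, and the factor $d^{9.5}$ is not optimized. The algorithms run in polynomial time but are not designed for practical use. Three questions remain open here: the rate for $P<1$, adaptation to an unknown $P$ in Theorem 2, and the rate when both actions share the same random samples, a case that Part 2 of Theorem 4 does not cover.

## VII. Appendix

*Proof of Lemma 1.* Let $E_y$ be the empirical value of the integrand in (2) minus its true value, so that $|E_y|\le1$. If $\mathbb P(Y>y)\le\alpha$, Bernstein's inequality gives $\mathbb P(|E_y|>x)\le2e^{-\alpha mx^2/3}$. If $\mathbb P(Y>y)>\alpha$, then $|E_y|$ is stochastically smaller than when this probability equals $\alpha$.

In both cases, $\mathbb Ee^{\alpha mE_y^2/6}\le3$. Apply Jensen's inequality to the average over $y\in[-U,U]$, and then Markov's inequality. ∎

*Proof of Lemma 2.* Fix $t$. Put $\kappa=1/B$, $v=\eta\gamma_t$, and $\iota_t=\|\mu_t-\bar\mu_t\|$, so that $\|v\|\le\kappa/8$. Let
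$$W(\theta)=V_t(\theta)-\langle\theta,\mu_t\rangle,\qquad w=\langle v,\nabla W\rangle,\qquad a=\mathbb E_\theta|w|.$$
Then $|\mathbb E_\theta w|\le\iota_t/8$.

Let $V_t^+$ be (6) with the additional term $-\eta\varphi_t(y_t)$. The minimax theorem and the convexity of $W$ give, for almost every $\theta$,
$$\begin{aligned}V_t^+(\theta)-V_t(\theta)&=\min_{|s-1|\le\kappa}W(\theta-sv)-W(\theta)\\&=-\int_0^1w(\theta-sv)\,ds-\int_1^{1+\kappa}w_+(\theta-sv)\,ds-\int_{1-\kappa}^1w_-(\theta-sv)\,ds.\end{aligned}$$
A shift by $sv$, with $0\le s\le2$, changes the density of $\theta$ by a factor in $[1-\zeta,1+\zeta]$, where $\zeta=3\kappa/8$. Therefore
$$\mathbb E_\theta(V_t^+-V_t)\le\frac{\iota_t}8+\zeta a-\kappa(1-\zeta)a\le\frac{\iota_t}8-\frac{\kappa a}2,\qquad\mathbb E_\theta|V_t^+-V_t|\le2a.$$

Next, $0\le V_{t+1}-V_t^+\le2(\|\theta\|-\rho)_+$. The right side has mean at most $2\delta$, because $\mathbb Ee^{\|\theta\|/2}=2^d$. By (7), $\|\bar\mu_{t+1}-\bar\mu_t\|\le2a+2\delta$. Hence
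$$\mathbb E_\theta V_{t+1}-\mathbb E_\theta V_t\le-\frac\kappa4\|\bar\mu_{t+1}-\bar\mu_t\|+\frac{\iota_t}8+3\delta.$$

We have $\mathbb E_\theta V_1=d$. Choosing the path $u$ in (6) gives $\mathbb E_\theta V_{T_0+1}\ge-\eta\sum_t\varphi_t(u_t)-\rho\,\mathrm{len}(u)$. Summing over $t$ and using $\mathrm{len}(\mu)\le\mathrm{len}(\bar\mu)+2\sum_t\iota_t$, we obtain
$$-\eta\sum_t\varphi_t(u_t)+\frac\kappa4\mathrm{len}(\mu)\le d+3T\delta+\sum_t\iota_t+\rho\,\mathrm{len}(u).$$
Take expectations and divide by $\eta$. ∎

*Proof of Lemma 3.* First let $k\ge1$. For fixed $Z_0$, the difference $\Delta_t$ is a convex function of $Z$ that vanishes at $0$. Dilation by $s=(B+1)/(B-1)$ therefore maps $\{\Delta_t>\tau-\epsilon,\ \|Z\|\le R\}$ into $\{\Delta_t>\tau+\epsilon\}$. It multiplies the Gaussian measure of the first set by at least $e^{-(s^2-1)R^2/2}\ge1/2$. Thus
$$q_k\le\mathbb P_k(\Delta_t>\tau-\epsilon,\ \mathcal T)\le2\,\mathbb P_k(\Delta_t>\tau+\epsilon)\le2q_k+4\delta.\tag{14}$$
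This proves (a), which is trivial for $k=0$ because $q_0=1$.

Let $h^\circ=\ln_+((\Delta_t+o_k)/\tau)$. On $\mathcal T$, we have $|h-h^\circ|\le B^{-1}\mathbf 1\{\Delta_t+o_k>\tau-\epsilon\}$. So for every $k$,
$$\mathbb E_k\big[|h-h^\circ|\mathbf 1_{\mathcal T}\big]\le2q_k/B+\mathrm{ng}.\tag{15}$$

The function $h^\circ$ is Lipschitz in $Z$, with gradient $\chi^{-1}\omega_t\Lambda_k^{-1/2}g_t'$ almost everywhere. Gaussian integration by parts gives
$$\mathbb E_k[\chi h^\circ\Lambda_k^{1/2}Z]=\mathbb E_k[\omega_tg_t'],\qquad\mathbb E_k[\chi h^\circ(ZZ^\top-I)]\Lambda_k^{1/2}=\mathbb E_k[\omega_tZg_t'^\top].$$
We have $\|\bar\Lambda^{1/2}\Lambda_k^{-1/2}\|\le1$, and $\|ZZ^\top-I\|\le R^2$ on $\mathcal T$. Together with (15), these identities prove (b) and (c).

Finally, $\operatorname{tr}(\hat H_t\bar\Lambda^{-1/2})=\chi h(\|Z\|^2-d)$. For $k\ge1$, convexity and (14) give
$$\mathbb E_k[h^\circ(\|Z\|^2-d)]=\tau^{-1}\mathbb E_k[\omega_t\langle g_t',X_t'-X_t\rangle]\ge\mathbb P_k(\Delta_t>\tau)\ge q_k/2.$$
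By (15), replacing $h^\circ$ with $h$ loses at most $2R^2q_k/B+\mathrm{ng}$. This proves (d). ∎

*Proof of Lemma 4.* An accepted block satisfies $\det(\bar\Lambda+H^\top H)\ge2\det\bar\Lambda$, so it at least doubles $\det\Lambda_k$. A period therefore has at most $d\log_2(2L\,4^K)\le3d\ell=L/2$ accepted blocks.

Condition on the start of a block of level $k$. Over its slots in which level $k$ is drawn, consider the sums of
$$\mathbf 1\{\text{active}\},\qquad\hat H_t,\qquad\operatorname{tr}(\hat H_t\bar\Lambda^{-1/2}).$$
These terms vanish in inactive slots. They are bounded by $1$, by $RB/50$ in Frobenius norm, and by $\chi B/5000$, respectively.

Each sum, minus the sum of its conditional means, is a stopped martingale. Its second moment is at most $n$ times the squared bound. By Chebyshev's inequality, except with probability $3/25<1/8$, the three deviations at the end of the block are at most $5B$, $Rn/10$, and $\chi n/1000$.

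Suppose this event holds and the block is closed. Then $n/2\le\sum q_k\le3n/2$. Lemma 3(a) and (c) give $\|\mathbb E_k\hat H_t\|\le3Rq_k+\mathrm{ng}$. Using also Lemma 3(d), we obtain
$$\Big\|\sum\hat H_t\Big\|\le6Rn,\qquad\sum\operatorname{tr}(\hat H_t\bar\Lambda^{-1/2})\ge\frac{\chi n}{10}.$$
Hence $\|H\|\le1$ and $\operatorname{tr}(H\bar\Lambda^{-1/2})\ge R\ge\sqrt d$, so the block is accepted.

Each block is thus rejected with conditional probability at most $1/8$. Exhaustion requires at least $L/2$ rejections among $L$ blocks, which has probability at most $2^L8^{-L/2}\le\delta$. A union bound over the periods finishes the proof. ∎

*Proof of Lemma 5.* Let $w_k=\|S_kg_t\|$. By (8), $w_K\le\tau$ and $w_k\le2w_{k+1}$. Let $j$ be the largest level with $w_j>2\tau$, or $0$ if there is none. Then
$$w_j\le4\tau,\qquad\sum_kw_k\le2\tau\ell+8\tau2^j.\tag{16}$$

Given $X_t$, the variable $\xi_k=\langle g_t,S_kZ\rangle$ has law $\mathcal N(0,w_k^2)$. The event $\{\tau<\xi_j+o_j\le10\tau\}$ has conditional probability at least $0.3$. Indeed, for $j\ge1$ it contains $\{1/2\le\xi_j/w_j\le5/2\}$, and for $j=0$ it contains $\{|\xi_0|<4\tau\}$.

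When level $k$ is drawn, convexity gives
$$F_t(X_t)-F_t(X_t-S_kZ)\le\xi_k\le\Delta_t.$$
The pairs $(X_t-S_kZ,Z)$ and $(X_t,Z)$ are within $\frac12\mathbb E\|A^{-1}S_kZ\|\le1/(20\ell)$ in total variation. So are the two outer terms of this inequality. It follows that
$$\mathbb P_k(\tau<\Delta_t+o_k\le10\tau)\ge\mathbb P_k(\tau<\xi_k+o_k\le10\tau)-\frac1{20\ell}.$$
The left sides sum over $k$ to at least $1/4$, and $\omega_t\ge1/10$ on these events. Averaging over the levels proves the first claim.

For the second claim, use the coordinates $y=A^{-1}(x-\mu_t)$. In them, $X_t$ is standard Gaussian. Given $k$, the point $X_t'$ is centered Gaussian with covariance between $I$ and $(1+\lambda^{-2})I$. On $\{\|y\|\le2R\}$, its density is at most twice that of $X_t$. Therefore
$$\mathcal E\le5R\,\mathbb E\sum_t\|Ag_t\|+\mathrm{ng}\le5R\lambda\,\mathbb E\sum_t\sum_kw_k+\mathrm{ng}.$$

Let $k\ge1$ be a level that is not exhausted. Since $\Delta_t\ge\xi_k$, and a standard Gaussian exceeds 1 with probability above $1/7$,
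$$\mathbb P(j=k\mid\text{past})\le7\,\mathbb P_k(\Delta_t>2\tau)\le7q_k+\mathrm{ng}.$$
The count of active slots gives $\mathbb E\sum_tq_k\le\ell Ln\lceil T_0/2^k\rceil$. By (16) and Lemma 4,
$$\mathcal E=\mathcal O(R\lambda\ell^2Ln)\,\tau(T_0+2^K)+\mathrm{ng}.$$
The claim follows because $\tau2^K\le1$. ∎

*Proof of Lemma 6.* For a period $\mathcal I$, let $e_{\mathcal I}$ be the value of $e_t$ at its first slot, and let $p(\mathcal I)$ be the path length of $e$ inside it. Put
$$c(\mathcal I)=\sum_H\|He_{\mathcal I}\|+L\,p(\mathcal I),$$
where the sum runs over its accepted blocks. If $\mathcal I$ has level $k$ and $\mathcal I_i$ is the level-$i$ period containing it, then (8) gives
$$\nu(\mathcal I)\le2\cdot2^{k-K}+\sum_{i\ge k}2^{k-i}c(\mathcal I_i).$$
A level-$i$ period contains at most $2^{i-k}$ periods of level $k$. Hence
$$\mathcal V\le\ell\Big(2\lceil T_0/2^K\rceil+\mathbb E\sum_{\mathcal I}c(\mathcal I)\Big).\tag{17}$$

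Fix a period $\mathcal I$ of level $k\ge1$, and write $e=e_{\mathcal I}$. We may assume $e\ne0$. Consider any of its blocks, closed or not. Let $\zeta_t=\hat H_te$ in the slots that contribute to the block, and let $\zeta_t=0$ otherwise. Then
$$\|\zeta_t\|\le\beta_t:=\chi\ell R^2\|\Lambda_{k,t}^{1/2}e\|,$$
and $\beta_t$ is nondecreasing and determined by the past.

Let $s_t$ be the sum of the $\zeta$'s before slot $t$, and let $\Phi_t=(\|s_t\|^2+n\beta_t^2)^{1/2}$. Concavity of the square root gives
$$\Phi_{t+1}\le\Phi_t+\langle s_t/\Phi_t,\zeta_t\rangle+\frac{\|\zeta_t\|^2}{2B\beta_t}+B(\beta_{t+1}-\beta_t),$$
where $\beta$ is held fixed after the last slot of the block. At most $n$ of the $\zeta_t$ are nonzero, so
$$\Big\|\sum_t\zeta_t\Big\|\le\sum_t\langle s_t/\Phi_t,\zeta_t\rangle+\frac32B\chi\ell R^2\,\nu(\mathcal I).\tag{18}$$

The vectors $s_t/\Phi_t$ lie in $\mathbb B$ and are determined by the past. When level $k$ is drawn, Lemma 3(a) and (c) bound the conditional mean of the corresponding summand by
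$$R\,\mathbb E_k\omega_t|\langle g_t',e_t\rangle|+2Rq_k\|e_t-e\|+\frac{2\chi R^2}Bq_k\|\Lambda_{k,t}^{1/2}e\|+\mathrm{ng}.$$
In expectation, $q_k$ may be replaced by the indicator that the slot is active. The period has at most $Ln$ such slots and at most $L$ blocks.

Sum (18) over the blocks and divide by $6Rn$. Let $Q(\mathcal I)$ be the part of $Q$ coming from the slots of $\mathcal I$ in which level $k$ is drawn. We obtain
$$\mathbb E\,c(\mathcal I)\le\frac{Q(\mathcal I)}{6n}+\frac{4L}3\mathbb E\,p(\mathcal I)+\Big(\frac{\chi RL}{3B}+\frac{\chi\ell RL}{4B}\Big)\mathbb E\,\nu(\mathcal I)+\mathrm{ng}.$$
The last coefficient is at most $1/(100\ell)$, and $c(\mathcal I)=0$ at level 0. Moreover, $\sum_{\mathcal I}Q(\mathcal I)\le Q$ and $\sum_{\mathcal I}p(\mathcal I)\le\ell\,\mathrm{len}(e)$. Substitute into (17), and move $\mathcal V/100$ to the left. ∎

*Proof of Lemma 7.* On the convex set $\{(y,s):s\ge\pi(y)\}$, the function $\Phi(y,s)=sf(y/s)+(U+L_0)(s-1)$ is jointly convex and $L_0$-Lipschitz in $y$. Its difference quotients in $s$ lie in $[0,2(U+L_0)]$. Hence $f^{\rm e}(y)=\min_{s\ge\pi(y)}\Phi(y,s)$ is convex.

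The Lipschitz bound follows because $\pi$ is $1/r$-Lipschitz. Finally,
$$f^{\rm e}(y)-f(y/\pi(y))=(\pi(y)-1)\big(f(y/\pi(y))+U+L_0\big)\ge0,$$
with equality on $\mathcal X$. ∎
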